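# The Value of Prefetching, Priority and Viewing-Time Prediction in Large, Heavily Loaded Cells with Progressive Downloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under progressive downloading, the content left in a playout buffer is wasted when the viewer quits, so protecting one viewer loads the cell for all the others. We determine how much can still be gained from start-up thresholds, scheduling weights and predictions of the viewing time. The cell has capacity $c$ video bitrates and load $1-\varepsilon$, where $\varepsilon\to0$ and $c\varepsilon^2/\log c\to\infty$. Viewing times are light-tailed and unbounded given the prediction, and viewers quit before their download ends. Thresholds and weight ratios are bounded, and weights may decrease with the amount downloaded. We prove that the least probability of rejection or starvation is $\exp\{-(\Gamma^2/2+o(1))c\varepsilon^2\}$, with $\Gamma$ explicit. Equal sharing without prefetching has $\Gamma=1$. For constant weights, we find the optimal parameters and the exact value of a prediction. A weight that depends only on the amount downloaded does strictly better, and predictions cannot improve its exponent. Finally, $\Gamma<3/2$ for every viewing-time distribution in the model, and this constant is sharp.

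## 1 Introduction

Buffer starvation is a major cause of poor quality of experience (QoE) in mobile video. Xu, Xiao, Feng, Yang, Hu and Zhou [1] measured viewing times on a large platform, found a mixture of short and long views, and modeled starvation in a shared cell. Their study involves three remedies. The player can prefetch up to a start-up threshold. The base station can give short views a larger weight under discriminatory processor sharing (DPS). It can also infer which views are short from information released by the content provider.

The picture changes under *progressive downloading* (PD), where a player keeps downloading until its viewer leaves. Prefetched content then adds to the load, and a favored flow wastes its extra bandwidth. The authors of [1] regard the exact PD model as intractable, and their Markov approximation omits the load caused by the threshold. It therefore cannot tell what the remedies are worth once their cost is counted.

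We answer this for the exact PD dynamics in a large, heavily loaded cell. As in [1, Section 6.2], videos are long enough that viewers quit before the download ends. The other assumptions are in Section 2. The answer involves the viewing time $T$, its mean $m$, and the function

$$
\sigma(u)^2=2\int_0^u (u-y)R(y)\,dy,\qquad R(y)=\frac{\mathbb E(T-y)^+}{m}. \tag{1}
$$

We measure a class of policies by its *gain* $\Gamma$. This is the factor by which equal sharing without prefetching would have to enlarge its spare capacity to reach the same failure exponent. We ask three questions.

*(1) What can thresholds and DPS weights achieve with a given prediction?*

Suppose that each request carries a label $Z$, such as an inferred class. **Our first result** is that the optimal gain is

$$
\Gamma(Z)=\frac{m}{\mathbb E\,\sigma(\mathbb E[T\mid Z])}.
$$

The optimal thresholds and weights are read off tangent lines of $\sigma$. Short views should be favored, but only by a relative amount of order $\varepsilon$.

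*(2) How much information does the operator need about an individual view?*

**Our second result** is that none is needed. With no threshold and no label, weights that decrease slightly with the amount downloaded come arbitrarily close to the gain

$$
\Gamma^*=\frac{m}{\mathbb E\,\sigma(T)}.
$$

This is the value that the formula for $\Gamma(Z)$ would give to a perfect prediction. No combination of labels, bounded thresholds and nonincreasing weights of bounded ratio does better.

*(3) How large can the gain be?*

**Our third result** is that $\Gamma^*<3/2$, and that a common threshold alone gains less than $\sqrt{3/2}$. Both constants are sharp. In our regime, adding 50% to the spare capacity is therefore worth more than all three remedies together.

Section 2 gives the model, and Section 3 bounds the failure probability from both sides. Section 4 derives the three results, and Section 5 applies them to the distribution measured in [1]. Section 6 discusses related work and Section 7 concludes.

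## 2 Problem Description and System Model

In this section, we specify the metric, the policies and the asymptotic regime.

### 2.1 QoE Metric

A request *fails* if it is rejected by admission control or if its playback starves. We denote by $F$ the stationary probability of failure. Rejections are counted because a policy could otherwise reduce starvation by turning viewers away.

### 2.2 Network Model and Resource Allocation

Content is measured in seconds of video, and $c$ is the capacity divided by the bitrate. Requests arrive at the points $s_i$ of a Poisson process of rate $\lambda$. They carry independent copies $(T_i,Z_i)$ of a viewing time $T>0$ and a label $Z\in\{1,\dots,n\}$. Put $p_k=\mathbb P(Z=k)>0$ and $m_k=\mathbb E[T\mid Z=k]$. A request that finds $K$ active flows is rejected. We make the following assumptions.

- **Viewing times.** The law of $(T,Z)$ is fixed, and $\mathbb Ee^{\theta T}<\infty$ for some $\theta>0$. Given any label, $T$ is unbounded.
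- **Long videos.** A flow downloads until its viewer leaves.
- **Large, heavily loaded cell.** The load is $\rho=\lambda m/c=1-\varepsilon$. As $c\to\infty$,

$$
\varepsilon\to0,\qquad c\varepsilon^2/\log c\to\infty,\qquad K/c\to\kappa\in(1,\infty). \tag{2}
$$

Fix any constant $D>1$. A *policy* assigns to each label a threshold $q_k\in[0,D]$ and a continuous nonincreasing weight function $\phi_k:[0,\infty)\to(0,\infty)$. The ratio of any two values $\phi_k(x)$ and $\phi_j(x')$ must be at most $D$. A policy may depend on $c$ in any way.

If the active flow $i$ has downloaded $x_i(t)$, then

$$
\dot x_i=\frac{c\,\phi_{Z_i}(x_i)}{W(t)},\qquad W(t)=\sum_{j\text{ active}}\phi_{Z_j}(x_j).
$$

Constant weight functions give the DPS scheduler of [1].

### 2.3 Queueing Model of Playout Buffer

A flow with label $k$ starts playback at the time $t_0$ when $x(t_0)=q_k$. It then plays at unit speed, except that it cannot overtake the download. By time $t\ge t_0$ it has played

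$$
\min\Big\{t-t_0,\ \min_{t_0\le t'\le t}\big(x(t')+t-t'\big)\Big\}. \tag{3}
$$

It leaves when this amount reaches $T$. It *starves* if $x(t_0+u)<u$ for some $u\le T$. Start-up and starvation both prolong its stay, and so slow the other flows.

Every active flow downloads at rate at least $c/(KD)$. It therefore stays at most $L(T+1)$, where $L$ denotes a sufficiently large constant depending only on $D$ and $\kappa$. An infinite-server queue with these holding times is empty at arbitrarily remote past times. Starting the cell at such a time defines its stationary regime.

## 3 Analysis of Failure Probability

In this section, we reduce the problem to a choice of *reserve profiles* $b_k$. Informally, $\varepsilon b_k(u)$ is the typical buffer content after $u$ seconds of playback. The waste must fit into the spare capacity, which leads to $\mathbb E\,b_Z(T)=m$. The reserve must cover the load fluctuations, which leads to $b_k\ge\gamma\sigma$ for a gain $\gamma$. We prove that these conditions govern the exact system.

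### 3.1 Basic Models of Flow Dynamics

If every request stayed exactly $T$, the integral of the population over an interval of length $u$ would have variance $\lambda m\,\sigma(u)^2$.

**Lemma 1.** *The function $\sigma$ is continuously differentiable and strictly concave, with $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma'>0$.*

A *kernel* is a function $f(y,T,k)\in[0,L]$ that vanishes unless $0\le y<L(T+1)$ and is nonincreasing in $y\ge0$. We compare $W$ with the processes

$$
X_f(t)=\sum_i f(t-s_i,T_i,Z_i),\qquad \bar X_f=\mathbb EX_f(t)=\lambda\,\mathbb E\int f(y,T,Z)\,dy .
$$

The sum runs over all requests, including rejected ones.

We use Bernstein's inequality for Poisson sums. If $S$ is a sum over a Poisson process of terms bounded in absolute value by $h$, then for $x>0$,

$$
\mathbb P(S-\mathbb ES\ge x)\le\exp\Big\{-\frac{x^2}{2\operatorname{Var}S+2hx/3}\Big\}. \tag{4}
$$

**Lemma 2.** *The following hold uniformly over kernels $f$ and $\delta\in[c^{-1/2},1]$.*

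*(a) Except with probability $c^{O(1)}e^{-\Omega(c\delta^2)}$, we have $|X_f(t)-\bar X_f|\le\delta c$ for all $|t|\le c^2$.*

*(b) Except with probability $c^{O(1)}e^{-\Omega(c\delta)}$, we have $|X_f(t)-X_f(t')|\le\delta c/2$ whenever $|t|,|t'|\le2c^2$ and $|t-t'|\le2/c$.*

Both lemmas are proved in the Appendix. By (2), factors $c^{O(1)}$ do not affect exponents of order $c\varepsilon^2$.

Let $E_0$ be the event that $T_i\le c$ whenever $[s_i,s_i+L(T_i+1)]$ meets $[-c^2,c^2]$. Counting the expected number of violations gives

$$
1-\mathbb P(E_0)\le\lambda\,\mathbb E[2c^2+L(T+1);\,T>c]=e^{-\Omega(c)}.
$$

Put $\ell=L(c+1)$. On $E_0$, and for $|t|\le c^2$, only requests from $[t-\ell,t]$ contribute to $W(t)$ or to any $X_f(t)$.

### 3.2 From Reserve Profiles to Policies

The difficulty is that starvation creates further congestion. We start from the worst slowdown that admission control permits, and remove it in $O(1/\varepsilon)$ small steps.

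**Proposition 1.** *Let $\gamma>0$. Let $b_1,\dots,b_n$ be concave and continuously differentiable on $[0,\infty)$, with*

$$
\inf_u b_k'(u)>0,\qquad b_k\ge\gamma\sigma,\qquad \mathbb E\,b_Z(T)=m .
$$

*Then the policy $q_k=\varepsilon b_k(0)$, $\phi_k=1+\varepsilon b_k'$ satisfies $F\le\exp\{-(\gamma^2/2-o(1))c\varepsilon^2\}$.*

*Proof.* Fix $g\in(0,\gamma)$. Since $b_k(u)\ge u\inf b_k'$, there is an $\eta>0$ such that $(1-\eta)b_k(u)\ge g\sigma(u)+4\eta u$ for all $k$ and $u$.

We have $1/\phi_k\le1-\varepsilon b_k'+O(\varepsilon^2)$. Moreover, $\varepsilon b_k(q_k)-q_k=O(\varepsilon^2b_k(0))$ and $u+b_k(0)=O(b_k(u))$. Hence, for large $c$ and all $u>q_k$,

$$
\int_{q_k}^u\frac{dx}{\phi_k(x)}\le u-(1-O(\varepsilon))\,\varepsilon b_k(u)\le u-\varepsilon g\sigma(u)-4\eta\varepsilon u. \tag{5}
$$

**Step 1: comparison processes.** Put $\hat q_k=(1+\sqrt\varepsilon)q_k$ and

$$
f(y,T,k)=\phi_k\big((y-\hat q_k)^+\big)\,\mathbf 1\{0\le y<T+\hat q_k\}.
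$$

Then $\bar X_f=\lambda\big(m+\varepsilon\,\mathbb Eb_Z(T)+o(\varepsilon)\big)=c+o(c\varepsilon)$.

Let $a_j=(1+\eta\varepsilon)^j$, and let $J=O(1/\varepsilon)$ be the first index with $a_J\ge KD/c$. For $a\in\{a_1,\dots,a_J\}$, let $X_a$ be the process with kernel $f(y/a,T,k)$. Its mean is $a\bar X_f$.

We claim that, except with probability $c^{O(1)}e^{-g^2c\varepsilon^2/2}$, the following hold for all these $a$, all $|t|\le c^2$ and all $0<u\le c$:

$$
X_a(t)\le ac\,(1+2\varepsilon^{2/3}), \tag{6}
$$

$$
\int_t^{t+au}X_a\le a^2c\,\big[u+\varepsilon g\sigma(u)+3\eta\varepsilon u\big]. \tag{7}
$$

Lemma 2(a) with $\delta=\varepsilon^{2/3}$ gives (6).

The integral in (7) is a Poisson sum with mean $a^2cu(1+o(\varepsilon))$ and terms at most $2au$. Since $f\le(1+O(\varepsilon))\mathbf 1\{0\le y<T+O(\varepsilon)\}$, its variance is at most

$$
(1+O(\varepsilon))\,a^3\lambda\int_0^u\!\!\int_0^u\mathbb E\big(T+O(\varepsilon)-|y-y'|\big)^+dy\,dy'\le a^3c\,\big(\sigma(u)^2+O(\varepsilon)u^2\big).
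$$

By (4), it exceeds its mean by $a^2c\varepsilon(g\sigma(u)+\eta u)$ with probability at most

$$
\exp\Big\{-\frac{ac\varepsilon^2(g\sigma(u)+\eta u)^2}{2(\sigma(u)^2+O(\varepsilon)u^2)}\Big\}\le e^{-g^2c\varepsilon^2/2},
$$

for large $c$ and uniformly in $u$. Take a union bound over the polynomially many intervals in $[-2c^2,2c^2]$ with endpoints in $\mathbb Z/c$. The average of $X_a$ over each such interval $[t',t'+au']$ is then at most

$$
ac\,\big[1+\varepsilon g\sigma(u')/u'+2\eta\varepsilon\big].
$$

Given $(t,u)$, choose such an interval with $|t-t'|\le1/c$ and $0\le a(u'-u)\le1/c$. By Lemma 2(b), the averages over the two intervals differ by at most $\eta\varepsilon c$. Concavity gives $\sigma(u')/u'\le\sigma(u)/u$, and (7) follows.

For Steps 2 and 3, assume $E_0$, (6) and (7).

**Step 2: removing the slowdown.** Call a request with label $k$ *$a$-paced* if it is rejected, or if it has played at least $y/a-\hat q_k$ at every age $y$ at which it is active. Such a request has left by age $a(T+\hat q_k)$. While active, it has downloaded at least $(y/a-\hat q_k)^+$. Its contribution to $W$ is therefore at most $f(y/a,T,k)$.

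Every request is $a_J$-paced, because download rates are at least $1/a_J$. Let $I_j=[-(j+1)\ell,(j+1)\ell]$, and note that $I_J\subset[-c^2,c^2]$ for large $c$.

Suppose that $j\ge1$ and that all requests in $I_j$ are $a$-paced, where $a=a_j$. Then $W\le X_a$ on $[-j\ell,(j+1)\ell]$. This interval contains the whole stay of each request in $I_{j-1}$. We show that each such admitted request is $a'$-paced, where $a'=a_{j-1}$.

By (6), its start-up lasts at most $aq_k(1+2\varepsilon^{2/3})\le a'\hat q_k$. Let $0<u\le c$, suppose that the flow is active until $t_0+a'u$, and put $v=u/(1+\eta\varepsilon)$. The Cauchy–Schwarz inequality and (7) give

$$
\int_{t_0}^{t_0+a'u}\frac cW\ \ge\ \frac{c\,(av)^2}{\int_{t_0}^{t_0+av}X_a}\ \ge\ v-\varepsilon g\sigma(v)-3\eta\varepsilon v\ \ge\ u-\varepsilon g\sigma(u)-4\eta\varepsilon u .
$$

The left side equals $\int_{q_k}^{x(t_0+a'u)}dx/\phi_k(x)$. Comparison with (5) yields

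$$
x(t_0+a'u)\ge u, \tag{8}
$$

which is trivial when $u\le q_k$. Since $a'\ge1$ and $T\le c$, formulas (3) and (8) show that the flow has played at least $(t-t_0)/a'$ for as long as it is active. So it is $a'$-paced.

**Step 3: conclusion.** Downward induction reaches $j=1$, where $a'=1$. There (8) says that no request in $I_0$ starves. Moreover, all weights are at least one and $W\le X_{a_1}<K$ on $I_0$, so no request in $[0,1]$ is rejected.

The expected number of failed requests in $[0,1]$ is $\lambda F$. Outcomes with more than $2\lambda$ arrivals contribute $e^{-\Omega(c)}$ to it. Hence $F\le c^{O(1)}e^{-g^2c\varepsilon^2/2}$. Let $g\uparrow\gamma$. ∎

### 3.3 From Policies to Reserve Profiles

The converse covers all policies, including those with large thresholds or very unequal weights.

**Proposition 2.** *Let $\gamma>0$. Suppose that, along a sequence $c\to\infty$, some policies satisfy $F\le\exp\{-(\gamma^2/2-o(1))c\varepsilon^2\}$. Then there are concave functions $b_k$ on $(0,\infty)$ with*

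$$
b_k\ge\gamma\sigma,\qquad \mathbb E\,b_Z(T)=m .
$$

*If the policies have constant weights, the $b_k$ are affine. If they also have zero thresholds, each $b_k(u)$ is proportional to $u$.*

*Proof.* Let $\mathcal N$ be the event that no request in $[-c^2,c^2]$ fails. Then

$$
1-\mathbb P(\mathcal N)\le2\lambda c^2F\to0. \tag{9}
$$

**Step 1: bounding the download rate.** Scale the weights to lie in $[1,D]$. Put $r(t)=c/W(t)$, which is at least $r_{\min}=c/(KD)$.

Let $\psi_k$ be the inverse of $x\mapsto\int_0^xdy/\phi_k(y)$, and put $\tau_k=\psi_k^{-1}(q_k)$. The function $\psi_k$ is concave, with $\psi_k'=\phi_k\circ\psi_k$. An active flow has downloaded $\psi_k\big(\int_{s_i}^tr\big)$. For a constant $r$, define

$$
V(r)=\mathbb E\,\psi_Z(\tau_Z+rT),\qquad f_r(y,T,k)=\psi_k'(ry)\,\mathbf 1\{0\le y<T+\tau_k/r\}.
$$

For $r\ge r_{\min}$, the function $f_r$ is a kernel with $\bar X_{f_r}=\lambda V(r)/r$. Let $r^*$ be the least $r\ge0$ with $\lambda V(r)\ge c$. Since $V'\ge m$, we have $r^*\le1/\rho$.

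On $\mathcal N\cap E_0$, and for $[t-\ell,t]\subset[-c^2,c^2]$,

$$
r(\cdot)\le r\ \text{ on }[t-\ell,t]\quad\Longrightarrow\quad W(t)\ge X_{f_r}(t). \tag{10}
$$

Indeed, a request counted on the right was admitted. Its start-up did not end before age $\tau_k/r$, so it is still active. At age $y$ it has downloaded at most $\psi_k(ry)$, so its weight is at least $\psi_k'(ry)$.

Let $c^{-1/2}\le\delta=o(1)$. Let $G_\delta$ be the event that $E_0$ holds and that the bound of Lemma 2(a) holds for the following $O(1/\delta)$ kernels: the indicator $\mathbf 1\{0\le y<T\}$, and every $f_r$ with $r=2(1+\delta)^{-j}\ge r_{\min}$, $j\ge0$. Then

$$
1-\mathbb P(G_\delta)\le c^{O(1)}e^{-\Omega(c\delta^2)}.
$$

On $\mathcal N\cap G_\delta$, the indicator kernel gives $W\ge c/2$, that is, $r(t)\le2$ on $[-c^2+\ell,c^2]$. Whenever the current bound $r$ is at least $r^*+4\delta$, implication (10) gives

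$$
W\ge\frac{c\,(1+4\rho\delta)}{r}-\delta c\ge\frac{c\,(1+\delta)}{r}.
$$

So the bound improves to $r/(1+\delta)$, at the cost of shortening the time interval by $\ell$. A valid bound cannot fall below $r_{\min}$. The iteration therefore stops within $O(1/\delta)$ steps, having lost $O(\ell/\delta)=o(c^2)$ of time. Thus

$$
r(t)\le r^*+4\delta\quad\text{on }[-c^2/2,c^2],\ \text{ on the event }\mathcal N\cap G_\delta. \tag{11}
$$

By (2), we can choose $\delta_1=o(\varepsilon)$ with $c\delta_1^2/\log c\to\infty$. Then $\mathbb P(\mathcal N\cap G_{\delta_1})\to1$, so $r^*\ge r_{\min}-o(1)$. In particular, $\lambda V(r^*)=c$.

Now multiply all weights by $r^*$ and redefine $r(t)$, $\psi_k$, $\tau_k$, $V$ and $f_r$ accordingly. The policy is unchanged, and the weights remain between two positive constants. We now have $\lambda V(1)=c$, and the bound in (11) becomes $1+O(\delta)$.

**Step 2: extracting the profiles.** Define

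$$
B_k(u)=\frac{\psi_k(\tau_k+u)-u}{\varepsilon}.
$$

These functions are concave, and

$$
B_k(0)=q_k/\varepsilon\ge0,\qquad |B_k'|=O(1/\varepsilon),\qquad \mathbb E\,B_Z(T)=m/\rho. \tag{12}
$$

Choose $H_k$ with

$$
\mathbb P(T>H_k\mid Z=k)\le c^{-3/4}\le\mathbb P(T\ge H_k\mid Z=k).
$$

Then $H_k\to\infty$ and $H_k=O(\log c)$. With probability tending to one, some request in $[0,1]$ has label $k$ and $T\ge H_k$. On $\mathcal N\cap G_{\delta_1}$ it does not fail, so

$$
H_k\le\psi_k\big(\tau_k+(1+O(\delta_1))H_k\big).
$$

This deterministic inequality gives $B_k(H_k)\ge-\zeta H_k$ for some positive $\zeta=o(1)$. By concavity, $\tilde B_k(u)=B_k(u)+\zeta u$ is nonnegative on $[0,H_k]$.

Hölder's inequality gives $\mathbb E[1+T;\,T>H_Z]=O(c^{-9/16})=o(\varepsilon)$. By (12), therefore,

$$
\mathbb E\big[|B_Z(T)|;\,T>H_Z\big]\to0,\qquad \mathbb E\big[\tilde B_Z(T);\,T\le H_Z\big]\to m. \tag{13}
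$$

Fix a compact interval in $(0,\infty)$ that contains $T$ with positive probability given $Z=k$. By (13), it contains a point $u_*$ with $\tilde B_k(u_*)=O(1)$. Concavity and nonnegativity give $\tilde B_k(u)\le(u/u_*)\tilde B_k(u_*)$ for $u\ge u_*$. They also give $\tilde B_k(u)\le2\tilde B_k(u_*)$ for $u\le u_*$, once $H_k\ge2u_*$.

Hence $|B_k(u)|=O(1+u)$ on $[0,H_k]$, and in particular $q_k=O(\varepsilon)$. Along a subsequence, each $B_k$ converges locally uniformly on $(0,\infty)$ to a concave function $b_k\ge0$. Dominated convergence and (13) give $\mathbb E\,b_Z(T)=m$.

Constant weights make $B_k$ affine, and zero thresholds give $B_k(0)=0$. This proves the last two assertions of the proposition.

**Step 3: a fluctuation that causes failure.** Fix $k$, $u>0$ and $\eta>0$, and put $z=b_k(u)+\eta$. Take $\delta=M\varepsilon$, with a constant $M$ to be chosen. Let $r=1+O(M\varepsilon)$ be the bound from Step 1, and put $X=X_{f_r}$.

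By (12), $|B_Z(rT)-B_Z(T)|=O(MT)$. This difference also tends to zero pointwise. Hence

$$
\bar X_{f_r}=\lambda\Big(m+\frac\varepsilon r\,\mathbb E\,B_Z(rT)\Big)=c+o(c\varepsilon).
$$

The derivatives $B_j'$ are bounded on compact subsets of $(0,\infty)$, uniformly in $c$, and $\tau_j=O(\varepsilon)$. Thus $f_r\to\mathbf 1\{0\le y<T\}$ almost everywhere. By dominated convergence, $S=\int_0^u(X-c)$ has variance $(1+o(1))c\sigma(u)^2$.

Up to a constant, $S$ is a Poisson sum of bounded terms, and its mean is $o(c\varepsilon)$. For every real $\theta$, it follows that

$$
\log\mathbb Ee^{\theta\varepsilon S}=c\varepsilon^2\big(\theta^2\sigma(u)^2/2+o(1)\big).
$$

When the scaled logarithmic moment generating function has a finite differentiable limit on $\mathbb R$, the Gärtner–Ellis theorem [11, Theorem 2.3.6] gives a large deviation principle with its Legendre transform as the rate. Here it yields

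$$
\mathbb P(S>c\varepsilon z)\ge\exp\Big\{-\Big(\frac{z^2}{2\sigma(u)^2}+o(1)\Big)c\varepsilon^2\Big\}. \tag{14}
$$

Let $A$ be the intersection of the following four events:

- $S>c\varepsilon z$;
- $G_\delta$ holds;
- $|X-\bar X_{f_r}|\le\delta c$ on $[0,u+1]$;
- some request in $[0,\varepsilon]$ has label $k$ and $T>u$.

The last three fail with total probability at most $c^{O(1)}e^{-\Omega(M^2c\varepsilon^2)}+e^{-\Omega(c\varepsilon)}$. For $M$ large enough, $\mathbb P(A)$ therefore also satisfies the lower bound (14).

Suppose that both $A$ and $\mathcal N$ hold. By (10), $W\ge X$ on $[0,u+1]$. The request just listed starts playback at a time $t_0=O(\varepsilon)$. Since $X/c=1+O(\varepsilon)$,

$$
\int_{t_0}^{t_0+u}\frac cW\le\int_{t_0}^{t_0+u}\frac cX=u-\frac Sc+O(\varepsilon^2)\le u',
$$

where $u'=u-\varepsilon z+O(\varepsilon^2)$. By time $t_0+u$, the flow has downloaded at most

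$$
\psi_k(\tau_k+u')=u'+\varepsilon B_k(u')=u-\eta\varepsilon+o(\varepsilon)<u.
$$

It starves, which contradicts $\mathcal N$.

So $A$ and $\mathcal N$ are disjoint, and (9) gives $\mathbb P(A)\le2\lambda c^2F$. Comparing exponents shows that $z\ge\gamma\sigma(u)$. Let $\eta\downarrow0$. ∎

## 4 Optimal Policies and the Value of Information

In this section, we optimize the reserve profiles and then bound the resulting gain.

### 4.1 Optimal Thresholds and Weights

We say that a class of policies *has gain* $\Gamma$ if the infimum of $F$ over the class is $\exp\{-(\Gamma^2/2+o(1))c\varepsilon^2\}$.

**Theorem 1.** *Under the assumptions of Section 2, the following hold.*

*(i) Constant weights with zero thresholds have gain $1$. Equal weights attain it.*

*(ii) Constant weights with thresholds have gain*

$$
\Gamma(Z)=\frac{m}{\sum_kp_k\sigma(m_k)}.
$$

*It is attained by*

$$
q_k=\varepsilon\,\Gamma(Z)\big(\sigma(m_k)-m_k\sigma'(m_k)\big),\qquad \phi_k=1+\varepsilon\,\Gamma(Z)\,\sigma'(m_k). \tag{15}
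$$

*(iii) The class of all policies of Section 2.2 has gain $\Gamma^*=m/\mathbb E\sigma(T)$, whatever the label. For each $\gamma\in(0,\Gamma^*)$, the label-free policy*

$$
q=0,\qquad \phi(x)=1+\varepsilon\big(\gamma\sigma'(x)+1-\gamma/\Gamma^*\big) \tag{16}
$$

*satisfies $F\le\exp\{-(\gamma^2/2-o(1))c\varepsilon^2\}$.*

*Proof.* For achievability, apply Proposition 1 to the following profiles.

- In (i), take $b_k(u)=u$, which is at least $\sigma(u)$.
- In (ii), take $b_k$ to be $\Gamma(Z)$ times the tangent line of $\sigma$ at $m_k$.
- In (iii), take $b_k(u)=\gamma\sigma(u)+(1-\gamma/\Gamma^*)u$.

In each case $\mathbb E\,b_Z(T)=m$, and Lemma 1 gives the other hypotheses.

Conversely, suppose that the exponent $\gamma^2/2$ is reached along a subsequence, and take the $b_k$ from Proposition 2.

- In (i), $b_k(u)=\beta_ku$. Since $\sigma'(0)=1$, we have $\beta_k\ge\gamma$, so $m\ge\gamma m$.
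- In (ii), the $b_k$ are affine, so $m=\sum_kp_kb_k(m_k)\ge\gamma\sum_kp_k\sigma(m_k)$.
- In (iii), $m=\mathbb E\,b_Z(T)\ge\gamma\,\mathbb E\sigma(T)$. ∎

A constant label in (ii) describes equal sharing with one common threshold. Its gain is $\Gamma_0=m/\sigma(m)$.

**Remark:** Suppose that a label $Z'$ is generated from $Z$ by independent randomization, as in the sampling scheme of [1, Section 7]. Jensen's inequality gives $\Gamma(Z')\le\Gamma(Z)$, so the sampling can only lose. The policy (16) needs only the load, the overall viewing-time distribution, and a counter of the content sent to each flow.

### 4.2 Universal Limits on the Gain

**Theorem 2.** *For every law of $(T,Z)$ allowed in Section 2,*

$$
1<\Gamma_0\le\Gamma(Z)<\Gamma^*<\tfrac32,\qquad \Gamma_0<\sqrt{3/2}.
$$

*The constants $3/2$ and $\sqrt{3/2}$ are best possible, the former even among hyper-exponential laws. For hyper-exponential laws, $\Gamma_0\le\sqrt{e/2}$, with equality for the exponential law.*

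*Proof.* The inequalities $1<\Gamma_0\le\Gamma(Z)<\Gamma^*$ follow from Lemma 1 and Jensen's inequality, since $T$ is not determined by $Z$.

**Common threshold.** We have $R(y)\ge(1-y/m)^+$, with strict inequality near $y=m$. By (1), $\sigma(m)^2>2m^2/3$. Erlang laws with many stages approach equality.

For a hyper-exponential law with phase probabilities $\pi_j$ and phase means $\mu_j$, Jensen's inequality gives

$$
R(y)=\sum_j\frac{\pi_j\mu_j}{m}e^{-y/\mu_j}\ge e^{-y/m}.
$$

Hence $\sigma(m)^2\ge2m^2/e$, with equality for a single phase.

**The bound $3/2$.** Let $\hat T$ and $\hat T'$ be independent, with the size-biased law $t\,\mathbb P(T\in dt)/m$. Integration in (1) gives $\sigma(u)^2/u^2=\mathbb E\,h(\hat T'/u)$, where

$$
h(x)=\begin{cases}x-x^2/3,&x\le1,\\ 1-1/(3x),&x\ge1.\end{cases}
$$

Put $Q=\mathbb E[h(\hat T'/\hat T)\mid\hat T]\in(0,1)$. Then $1/\Gamma^*=\mathbb E\sqrt Q$.

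For $0<x\le1$, we have $h(x)+h(1/x)=1+(2x-x^2)/3>1$. By symmetry, $\mathbb EQ>1/2$.

More generally, let $U$ be the set of values of $\hat T$ for which $Q\le y$, and let $p=\mathbb P(\hat T\in U)$. The same symmetry gives

$$
\mathbb E[Q;\,Q\le y]\ge\mathbb E\big[h(\hat T'/\hat T);\,\hat T\in U,\ \hat T'\in U\big]\ge p^2/2.
$$

Thus $\mathbb E(y-Q)^+\le yp-p^2/2\le y^2/2$. Taylor's formula at $1$ now yields

$$
\mathbb E\sqrt Q=1-\frac{1-\mathbb EQ}{2}-\frac14\int_0^1\frac{\mathbb E(y-Q)^+}{y^{3/2}}\,dy>1-\frac14-\frac1{12}=\frac23 .
$$

**Sharpness.** Take $N$ exponential phases with means $\Lambda,\Lambda^2,\dots,\Lambda^N$, each carrying a fraction $1/N$ of the load. Let $\Lambda\to\infty$. When $\hat T$ comes from phase $j$, the contribution to $Q$ of the phases below $j$ tends to zero. The other phases contribute at most $(N-j+1)/N$. Hence

$$
\limsup_{\Lambda\to\infty}\mathbb E\sqrt Q\le\frac1N\sum_{j=1}^N\sqrt{j/N},
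$$

and the right side tends to $2/3$ as $N\to\infty$. ∎

**Remark:** By Theorem 1(i), equal sharing without prefetching at load $1-3\varepsilon/2$ has $F=\exp\{-(9/8+o(1))c\varepsilon^2\}$. By Theorem 2, this is smaller by a factor $e^{\Omega(c\varepsilon^2)}$ than the failure probability of every policy of Section 2.2 at load $1-\varepsilon$.

## 5 Insights for the Measured Viewing Times

In this section, we evaluate the formulas for the fit used in [1]. It has exponential phases with means 94 s and 1143 s, and probabilities 0.6 and 0.4. The entries below are rounded values of the limiting gains. They do not describe the small cell, with $c\approx5$, that is simulated in [1].

| Viewing time | Common threshold, $\Gamma_0$ | DPS and thresholds with the true class, $\Gamma(Z)$ | Label-free weights, $\Gamma^*$ |
|---|---|---|---|
| Exponential | 1.17 | – | 1.29 |
| Measured in [1] | 1.12 | 1.20 | 1.31 |

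With the true short or long class as the label, (15) gives $\phi_1/\phi_2\approx1+0.30\,\varepsilon$. The thresholds are about $3\varepsilon$ seconds for short views and $166\,\varepsilon$ seconds for long views. Short views are thus protected mainly by weight, and long views mainly by prefetching.

The weight ratio 2 suggested in [1] does not carry over to large cells under PD. The next statement concerns a fixed load.

**Proposition 3.** *Fix $\rho<1$, constant weights and thresholds, and let $c\to\infty$ with $K/c\to\kappa>1$. If $\rho\,\mathbb E[\phi_ZT]>m\min_k\phi_k$, then $\liminf F>0$.*

*Proof.* Let $k$ minimize $\phi_k$. Choose $\alpha$ with $m\phi_k/(\rho\,\mathbb E[\phi_ZT])<\alpha<1$, and choose $u>q_k/(1-\alpha)$. Put $H=1+L+u$.

Suppose that $F\to0$ along a subsequence. The rejection of a request is independent of its own viewing time. So the expected number of rejected requests for which $[s_i,s_i+T_i]$ meets $[0,H]$ is at most $\lambda F(H+m)=o(c)$.

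Apply Lemma 2(a) to the kernel $\phi_Z\mathbf 1\{0\le y<T\}$. With probability tending to one, $W\ge\lambda\,\mathbb E[\phi_ZT]-o(c)$ on $[0,H]$, so flows with label $k$ download at a rate below $\alpha$.

Since $q_k+\alpha u<u$, every request in $[0,1]$ with label $k$ and $T>u$ then fails. These requests form a positive fraction of all requests, which is a contradiction. ∎

For the measured law with $\phi_1/\phi_2=2$, the condition holds once $\rho$ exceeds about $0.901$. By contrast, equal weights give $F\to0$ even when $\rho\to1$ as in (2).

## 6 Related Work

Starvation of a single stream with a given arrival process is analyzed in [2]. Flow-level models of a shared cell were developed in [3] and extended in [1] to two classes, DPS and an approximation of PD. The paper [1] is the closest work and the source of our model. Gromoll, Robert and Zwart [4] obtain fluid limits for processor sharing with impatient jobs, where partial service is also wasted. Their jobs have no playout buffers.

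The cost of prefetching for viewers who quit early is well recognized. Rao et al. [5] quantify the wasted bandwidth in an overprovisioned network. Chen, Zhou and Chiu [6] propose using departure statistics to reduce it. We are not aware of an earlier exact failure exponent for PD with this cost fed back into the cell.

Our analysis borrows several ideas. Optimizing an overflow exponent over time scales is classical for queues with many sources [7], and its Gaussian form at moderate deviations is developed by Wischik [8]. The resulting trade-off between buffer and bandwidth is studied by Kumaran and Mandjes [9]. In those works the input is independent of the buffer, whereas here the reserves and the stalls both change the load. The subset inequality in the proof of Theorem 2 is the counting argument behind Landau's condition for tournament scores [10].

## 7 Conclusion

We have determined the optimal failure exponent under progressive downloading in a large, heavily loaded cell, over bounded thresholds and nonincreasing weights of bounded ratio. Under constant weights, a prediction of the viewing time has an explicit value. That value disappears once weights may depend on the amount downloaded. The total gain is always less than a factor $3/2$ in spare capacity.

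The results concern logarithmic asymptotics, light-tailed viewing times and long videos. We have not treated downloads that finish before the viewer leaves, rebuffering thresholds, or schedulers that react to the states of all the buffers.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $R$ is continuous with $R(0)=1$. It is positive and strictly decreasing because $T$ is unbounded. Put $v=\sigma^2$, so that $v'(u)=2\int_0^uR$ and $v''=2R$. Then $\sigma'=v'/(2\sigma)$ is positive and tends to $1$ as $u\downarrow0$. For $u>0$,

$$
v'(u)^2=8\int_0^uR(y)\int_y^uR(z)\,dz\,dy>8R(u)\int_0^u(u-y)R(y)\,dy=2v(u)v''(u).
$$

Hence $\sigma''=(2vv''-v'^2)/(4\sigma^3)<0$. ∎

*Proof of Lemma 2.* A kernel has total variation at most $2L$ in $y$. So the variation of $X_f$ over an interval of length $3/c$ is bounded by a Poisson sum with terms at most $2L$ and mean at most $6L\lambda/c=O(1)$. The variance of this sum is also $O(1)$. By (4), it exceeds $\delta c/2$ with probability $e^{-\Omega(c\delta)}$. A union bound over the $O(c^3)$ relevant intervals with endpoints in $\mathbb Z/c$ proves (b).

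For fixed $t$, the sum $X_f(t)$ has terms at most $L$ and variance $O(c)$. By (4), it differs from its mean by more than $\delta c/2$ with probability at most $2e^{-\Omega(c\delta^2)}$. A union bound over the same grid, together with (b), proves (a). ∎
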